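# Emulating Graphical Models on Any Graph of Large Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that binary pairwise models on any graph of sufficiently large treewidth $k$, with unrestricted singleton and edge potentials, can 'emulate' every binary pairwise model that has at most $k/\log^c k$ variables and edges. Here $c$ is an absolute constant. It follows that every such graph carries a model for which the Sherali-Adams and Lasserre relaxations need level $k/\mathrm{polylog}\,k$, however the model is rerooted. Every linear programming formulation of the graph's marginal polytope needs $2^{k/\mathrm{polylog}\,k}$ inequalities. Under a non-uniform exponential time hypothesis, MAP and marginal inference on the graph need circuits of that size. These bounds match the junction tree up to a polylogarithmic factor in the exponent. Earlier bounds for binary pairwise models on arbitrary graphs came from grid minors, which cannot give an exponent above $\sqrt k$.

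## 1. Introduction

Exact inference in a binary pairwise model with $n$ variables and treewidth $k$ takes time $n2^{O(k)}$ with the junction tree algorithm. Much work looks for reformulations that do better. Weller (2016a) showed that singleton potentials may be regarded as edges to an added root variable, and that moving the root can turn a hard model into an easy one. Some topologies of large treewidth are also easy. If the uprooted model is planar, then the linear programming (LP) relaxation on the triplet polytope is tight for all potentials (Barahona and Mahjoub, 1986).

We ask how far such gains can go when the root may be joined to every variable. Is there *any* graph on which rerooting, a better relaxation or a special-purpose algorithm substantially improves on the exponent $k$ for all potentials?

We show that there is not. Every graph $G$ of large treewidth $k$ can emulate every graph of size $k/\mathrm{polylog}\,k$ (Theorem 2). This has the following consequences for each individual $G$.

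- Some model on $G$ defeats the Sherali-Adams and Lasserre hierarchies up to level $k/\mathrm{polylog}\,k$, under all rerootings. Level $k+1$ always suffices for the original model. See §5.1.
- Every LP formulation of the marginal polytope of $G$ has $2^{k/\mathrm{polylog}\,k}$ inequalities. This proves a conjecture of Aboulker et al. (2019) up to the polylogarithmic factor in the exponent. See §5.2.
- Under a non-uniform exponential time hypothesis, inference on $G$ needs circuits of size $2^{k/\mathrm{polylog}\,k}$, even if the edge potentials are fixed in advance. See §5.3.

The root plays a specific part. The smallest obstruction to tightness of the triplet relaxation is an odd-$K_5$ in the uprooted model. Three of these, sharing the root, let two wires cross in the plane. Our main work is to show that every graph has room for such a gadget wherever crossings cannot be avoided.

**Contributions.** Background is in §2. We define emulation in §3 and state the main theorem in §4, together with the four lemmas behind it. Implications are in §5. The longer proofs are in the Appendix.

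**Related Work.** Chandrasekaran et al. (2008) used grid minors to show that binary inference is hard on every graph family of unbounded treewidth. The grid theorem of Chuzhoy and Tan (2021) turns this approach into lower bounds with exponent about $k^{1/9}$. Even an optimal grid theorem would stop at $\sqrt k$. Indeed, a common minor of the $k\times k$ grid and $K_{k+1}$ is planar with at most $k+1$ vertices, so it has treewidth $O(\sqrt k)$.

Aboulker et al. (2019) proved an LP size bound of $2^{\Omega(k)}$ within each proper minor-closed class, using grids and crossing gadgets, and conjectured it for all graphs. Sharp or nearly sharp bounds for all graphs are known when the number of labels may grow (Marx, 2010; Kwisthout et al., 2010; Carbonnel et al., 2022). There, one variable can carry several wires, which a binary variable cannot. Weller (2016b) and Rowland et al. (2017) studied tightness at low levels of the hierarchy.

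We borrow several ideas from network routing. These are well-linked decompositions (Räcke, 2002; Chekuri et al., 2005), clusterings that minimize a potential (Chuzhoy, 2012), and contraction to raise connectivity (Andrews, 2010). Following Rao and Zhou (2010), we give each round of a cut-matching game its own random subgraph.

## 2. Preliminaries

A *model on* a graph $G=(V,E)$ has variables $x\in\{0,1\}^V$ and distribution $p(x)\propto e^{\theta(x)}$. The score $\theta$ is a quadratic polynomial whose quadratic terms lie on edges of $G$. The *size* of a graph is its number of vertices plus its number of edges. The *marginal polytope* $\mathbb M(G)$ is the convex hull of the vectors $((x_i)_{i\in V},(x_ix_j)_{ij\in E})$.

### 2.1. Rerootings and Relaxations

The uprooted model $M^+$ of a model $M$ has an extra variable $X_0$, and edges to $X_0$ replace the singleton potentials. Clamping $X_i=0$ in $M^+$ gives the *rerooting* $M_i$. Configurations of $M$ and $M_i$ correspond with equal scores: $M_i$ has variables $x_j\oplus x_i$ for $j\ne i$, and $X_0$ takes the value $x_i$ (Weller, 2016a).

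The Sherali-Adams relaxation $\mathcal L_r$ optimizes the score over consistent distributions on sets of at most $r$ variables. On a graph of treewidth $k$, $\mathcal L_{k+1}$ is tight (Wainwright and Jordan, 2004).

Level $r$ of the Lasserre hierarchy optimizes over *pseudo-expectations*. These are linear functionals $\tilde{\mathbb E}$ on functions of degree at most $2r$ on the cube, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le r$. This relaxation is at least as tight as $\mathcal L_r$.

**Notation.** A *marked graph* is a connected loopless multigraph with a weight $\pi(v)\ge0$, called a mark, on each vertex. Write $\delta(U)$ for the set of edges leaving $U$, and let

$$\mathrm{out}(U)=|\delta(U)|+\pi(U),\qquad \mathrm{vol}(U)=\sum_{v\in U}\mathrm{out}(v).$$

A marked graph is *linked* if $|\delta(U)|\ge\min\{\pi(U),\pi(V\setminus U)\}$ for all $U$. Contracting a connected set, adding its marks and dropping loops, preserves this property. In a linked graph,

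$$\pi(U)\le\pi(V)/2\quad\Longrightarrow\quad|\delta(U)|\ge\mathrm{out}(U)/2.\tag{1}$$

If marks are integers, the *ports* of a set $S$ are the edges of $\delta(S)$ and the units of mark in $S$. Each port sits at a vertex of $S$. We call $S$ *$\alpha$-well-linked* if, whenever $S$ is split into sides holding $x_1\le x_2$ of its ports, at least $\alpha x_1$ edges join the two sides.

Throughout, $L=\lceil\log_2k\rceil$ and $k$ is larger than an absolute constant.

## 3. Emulating a Model

A *penalty* on $G$ is a quadratic polynomial with quadratic terms on edges of $G$ that takes non-negative integer values on $\{0,1\}^{V(G)}$.

**Definition.** $G$ *emulates* $H$ if there are a penalty $g$ on $G$ and a map $\sigma:\{0,1\}^{V(H)}\to\{0,1\}^{V(G)}$ such that:

1. The zeros of $g$ are exactly the configurations $\sigma(x)$.
2. Each coordinate of $\sigma(x)$ depends on at most two variables.
3. Each $i\in V(H)$ has a *copy*, that is, a vertex $v$ with $\sigma_v(x)=x_i$ for all $x$. For each edge $ij$ of $H$, some edge of $G$ joins a copy of $i$ to a copy of $j$.

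Given a score $\theta$ on $H$, write each of its terms on copies to obtain a score $\hat\theta$ on $G$. The model with score $\hat\theta-\beta g$ gives $\sigma(x)$ the score $\theta(x)$. As $\beta$ grows, all other configurations become negligible. Hence for large $\beta$ we recover the MAP configurations of the original model exactly, and its partition function and marginals to any desired accuracy.

**Lemma 1.** *If $G'$ is a minor of $G$, $G'$ emulates $H'$, and $H$ is a minor of $H'$, then $G$ emulates $H$.*

*Proof.* To pass from $G'$ to $G$, write each term of $g$ on the corresponding branch sets. Add $(y_u-y_v)^2$ along a spanning tree of each branch set, with a weight large enough that any violation makes the total positive. Add $y_v$ for each unused vertex.

To pass from $H'$ to $H$, add $(y_u-y_v)^2$ on an edge between copies for each contracted edge of $H'$. Add $y_v$ on a copy of each deleted vertex. Each variable of $H'$ then equals a variable of $H$ or 0, so all three properties persist. □

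### 3.1. Crossing Two Wires Using the Root

The penalty $(x+y+z-2w)^2$ vanishes exactly when $x\oplus y\oplus z=0$ and $w=x\vee y$. Its graph is a triangle with $w$ inside. Its uprooted model is, after flipping variables, a $K_5$ with all edges repulsive. This odd-$K_5$ is the obstruction to tightness of the triplet relaxation (Guenin, 2001; Weller, 2016b).

We combine three of these in the classical planar crossover (McColl, 1981). Take a path $a',b,a,b'$ and join a vertex $z$ to all four of its vertices. Put one such penalty on each of the three triangles. The zeros satisfy

$$z=a\oplus b,\qquad a'=a,\qquad b'=b,$$

and all eight variables are determined by $a$ and $b$.

This graph is planar, with $a,b,a',b'$ on its outer face in this cyclic order. So for some odd constant $s_0$ it is a minor of the $s_0\times s_0$ grid, with the branch sets of $a,b,a',b'$ containing the midpoints of the left, top, right and bottom sides. We call this a *crossing block*.

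## 4. From Treewidth to Emulation

**Theorem 2.** *There are absolute constants $c$ and $k_0$ such that every graph of treewidth $k\ge k_0$ emulates every graph of size at most $k/\log^ck$.*

Two extreme cases suggest the proof. In a grid, wires must cross often, but room for crossing blocks is everywhere. In an expander, wires can avoid each other. A general graph mixes both behaviors at many scales. We replace its grid-like regions by emulated cliques, and show that what results has enough expansion to route the wires disjointly.

### 4.1. Cells and Switches

**Lemma 3.** *Let $b\ge4$. Take a marked graph with integer marks, not all zero, and $\mathrm{out}(v)\le b$ for every $v$. Its vertices can be partitioned into connected 'cells' such that:*

- *each cell $S$ is $1/(8\log_2b)$-well-linked and has $\mathrm{out}(S)\le b$;*
- *every union $U$ of cells with $\mathrm{out}(U)\le b$ satisfies $\sum_{S\subseteq U}\mathrm{out}(S)\le2\,\mathrm{out}(U)$.*

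A cell with many ports can act as a switch. The next lemma keeps *every* port available, including those inside the region used for crossings. This matters because a few ports may carry an important cut.

**Lemma 4.** *There is an absolute constant $c_0\ge3$ such that the following holds for all large $t$. Let $S$ be a connected $(1/t)$-well-linked set with $B\ge t^{c_0}$ ports, in a graph of maximum degree 3 with marks in $\{0,1\}$. Then the ports can be divided into classes $P_0,\dots,P_t$, each of size at most $\Lambda B/t$ where $\Lambda=\Lambda(t)=O(\log t)$, with the following property.*

*For any choice of at most three ports of $P_0$, the graph induced on $S$ emulates the complete graph on $x_0,\dots,x_t$. In this emulation the chosen ports sit at copies of $x_0$, and all ports of $P_i$ sit at copies of $x_i$ for $i\ge1$.*

### 4.2. Making Small Sets Expand

Replacing cells by cliques lowers the degree by a factor of about $t$, without reducing any cut. After rescaling, this gives a graph in which all sets of up to $t$ vertices expand. The degree bound below does not depend on $t$.

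**Lemma 5.** *Fix an integer $a\ge1$ and let $t=L^a$. If $k$ is large enough in terms of $a$, then for every graph $G$ of treewidth $k$ there is a marked graph $N$ such that:*

1. *$N$ is linked, has at most $k^5$ vertices, and has total mark at least $k/L^{O(a)}$;*
2. *$\mathrm{out}(v)\le2L^5$ for every vertex $v$;*
3. *$\mathrm{out}(U)\ge\min\{|U|,t\}$ for every set $U$;*
4. *$G$ emulates every minor of $N$ that has maximum degree at most 3.*

From here on, ordinary minors suffice.

**Lemma 6.** *There are absolute constants $a$ and $c'$ such that, for large $k$ and $t=L^a$, every marked graph with properties 1–3 of Lemma 5 contains every graph of size at most $k/L^{c'}$ as a minor.*

See the Appendix §8–9 for proofs of Lemmas 3–6.

*Proof of Theorem 2.* Take $a$ from Lemma 6 and $N$ from Lemma 5. Let $H$ have size at most $k/(5L^{c'})$. Replacing vertices by paths gives a graph $H'$ of maximum degree 3 and size at most $k/L^{c'}$ that has $H$ as a minor. By Lemma 6, $H'$ is a minor of $N$, so $G$ emulates $H'$. By Lemma 1, $G$ emulates $H$. □

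## 5. Implications of Emulation

In this Section, $G$ is any graph of treewidth $k\ge k_0$. The absolute constants $c$ and $k_0$ may be larger than in Theorem 2. Proofs are in the Appendix §10.

### 5.1. Hierarchies, Under Any Rooting

**Corollary 7.** *There is a model $M$ on $G$ such that, for all $r\le k/\log^ck$, neither $\mathcal L_r$ nor level $r$ of the Lasserre hierarchy is tight for $M$ or for any rerooting of $M$.*

Thus the least level that is tight for all potentials on $G$ lies between $k/\log^ck$ and $k+1$. Semidefinite constraints and a free choice of root together save at most a polylogarithmic factor.

### 5.2. Arbitrary LP Formulations

**Corollary 8.** *Every polytope that projects onto $\mathbb M(G)$ has at least $2^{k/\log^ck}$ facets.*

The junction tree gives such a polytope with $O(n2^k)$ facets. The lower bound allows arbitrary auxiliary variables, so it also covers formulations built from several rerootings.

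### 5.3. Arbitrary Algorithms

We use the following non-uniform exponential time hypothesis: there is $\gamma>0$ such that, for all large $m$, deciding satisfiability of 3-CNF formulas with $m$ clauses needs Boolean circuits of size $2^{\gamma m}$.

**Corollary 9.** *Assume this hypothesis, and let $k_0$ depend on it. There are fixed edge potentials on $G$ and a variable $v$ with the following property. Any circuit that takes the singleton potentials as input, and returns either the value of $v$ in a MAP configuration or its marginal to within $1/3$, has size at least $2^{k/\log^ck}$.*

### 5.4. Remarks

**Sharpness.** For some constant $C$, no graph of large treewidth $k$ emulates all graphs of size $Ck$. Otherwise the proof of Corollary 7 would contradict tightness of $\mathcal L_{k+1}$. So Theorem 2 is optimal up to the factor $\log^ck$. We have not optimized $c$, and we do not show that a polylogarithmic loss is needed.

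**The root is essential.** Without singleton potentials, the triplet relaxation is tight on all planar graphs, so Corollary 7 fails. Our bounds concern worst-case potentials. They are consistent with the large gains that rerooting gives for particular signs or strengths.

## 6. Conclusion

Once the root may be joined to every variable, the treewidth of a graph determines, up to a polylogarithmic factor, how large an arbitrary model the graph can express. This gives a converse to the junction tree bound for binary variables on every graph. It is unconditional for LP formulations and for the standard hierarchies.

It would be interesting to find the corresponding measure when the root is joined to only some of the variables. Such a measure must lie between treewidth and the tractability of planar models with no singleton potentials.

---

# APPENDIX: SUPPLEMENTARY MATERIAL

This Appendix contains:

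- In §7, the earlier results that we use.
- In §8, proofs of Lemmas 3 and 4.
- In §9, proofs of Lemmas 5 and 6.
- In §10, proofs of Corollaries 7–9.

## 7. Earlier results

**(A) Sparsifiers** (Chekuri and Chuzhoy, 2015). A graph of treewidth $k$ has a minor with maximum degree 3, $O(k^4\log^8k)$ vertices and treewidth at least $k/L^{O(1)}$.

**(B) Grids** (Chekuri and Chuzhoy, 2016). Treewidth at least $r^{O(1)}$ forces an $r\times r$ grid minor.

**(C) Well-linked sets** (Reed, 1997). A graph of treewidth $k$ has a set $Z$ of $\Omega(k)$ vertices such that any two disjoint subsets of $Z$ of equal size $j$ are joined by $j$ disjoint paths.

**(D) Minors of expanders** (Chuzhoy and Nimavat, 2019). Suppose an $n$-vertex graph has maximum degree $d$, and $|\delta(U)|\ge\epsilon|U|$ whenever $|U|\le n/2$, where $0<\epsilon<1$. Then it contains as a minor every graph of size at most $(\epsilon/d)^Cn/(C\log n)$, for an absolute constant $C$. For a multigraph, apply this to the underlying simple graph with $\epsilon/d$ in place of $\epsilon$.

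**(E) Confluent flows** (Chen et al., 2007). Give the vertices of a graph non-negative demands, and designate $m$ vertices as sinks. Suppose the demands can be routed fractionally to the sinks so that at most $\kappa$ starts at, passes through or ends at any vertex. Then there are disjoint connected sets, one containing each sink, that cover all positive demands and each have total demand at most $\kappa(1+\ln m)$.

**(F) Counting cuts** (Karger and Stein, 1996). An $n$-vertex multigraph with minimum cut $\lambda>0$ has at most $n^{2j}$ cuts with at most $j\lambda$ edges, for each integer $j\ge1$.

We use (F) as follows. Let $n\le k^5$, and suppose each cut $F$ has a bad event of probability at most $L^{O(1)}\exp(-\Omega(L^2|F|/\lambda))$. Summing over $j$ shows that, with probability $1-o(1)$, no bad event occurs.

**(G) The cut-matching game** (Khandekar et al., 2009). Let $A$ be a set of even size. In each round, one player bisects $A$ and the other returns a perfect matching across the bisection. The first player can ensure that, after $O(\log^2|A|)$ rounds, the union of the matchings satisfies $|\delta(U)|=\Omega(|U|)$ whenever $|U|\le|A|/2$.

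## 8. Details of cells and switches

### 8.1. Proof of Lemma 3

Let $\alpha=1/(8\log_2b)$ and $\psi(x)=x(1+8\alpha\log_2x)$, so that $x\le\psi(x)\le2x$ on $[1,b]$. Every non-empty set has at least one port. Among partitions into sets with at most $b$ ports, choose one that minimizes $\sum_S\psi(\mathrm{out}(S))$.

Suppose a cell splits into sides holding $x_1\le x_2$ of its $x$ ports, joined by $e<\alpha x_1$ edges. The two sides have $x_1+e\le x/\sqrt2$ and $x_2+e\le x$ ports of their own. Therefore

$$\psi(x_1+e)+\psi(x_2+e)\le(x+2e)(1+8\alpha\log_2x)-4\alpha x_1\le\psi(x)+4e-4\alpha x_1<\psi(x).$$

This contradicts minimality, so each cell is $\alpha$-well-linked. Each cell is also connected, since each of its components holds a port.

Finally, merging a union $U$ of cells with $\mathrm{out}(U)\le b$ cannot lower the sum. Hence $\sum_{S\subseteq U}\mathrm{out}(S)\le\psi(\mathrm{out}(U))\le2\,\mathrm{out}(U)$. □

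### 8.2. Proof of Lemma 4

We work in the graph induced on $S$, with the ports as marks. Put

$$s=3t^2,\qquad w=20s_0t^2,\qquad r=8w^3t,\qquad m=3wrt,\qquad \tau=B/m.$$

We take $c_0$ large enough that $\tau\ge2$.

**Step 1: find a grid.** Apply Lemma 3 with $b=s$, and call the resulting cells *parts*. For large $t$ they are $(1/t)$-well-linked. Contract each part.

Suppose the contracted graph has treewidth less than $y$. Then deleting some set of at most $y$ parts leaves components with at most $B/2$ ports each. Either $ys>B/4$, or some union of these components has between $B/4$ and $B/2$ ports. Such a union has at most $ys$ outgoing edges, so $ys\ge B/(4t)$.

In both cases $y\ge B/(4ts)$. By (B), for large $c_0$ the contracted graph has an $r\times r$ grid minor. Call its branch sets, viewed in $S$, *squares*. Choose an *anchor* vertex in each square. The anchors lie in distinct parts.

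**Step 2: route the ports to the grid.** We claim that one unit can be sent from each port so that each anchor receives $B/r^2$ and each edge carries at most $B/t$.

By the max-flow min-cut theorem and complementation, it suffices to consider sets $U\subseteq S$ with at most $B/2$ ports. Let $x$ edges leave $U$ within $S$. We show that the supply and the demand in $U$ are each at most $xB/t$.

The supply is at most $tx\le xB/t$, by well-linkedness. The bound on the demand is trivial if $x\ge t$, so let $x<t$. At most $x$ parts are split by $U$. In each, move the side holding fewer of that part's ports across to the other side. This moves at most $tx$ ports in total. It gives a union $U'$ of parts with

$$\mathrm{out}(U')\le(x+tx)+tx\le3tx\le s.$$

By Lemma 3, $U'$ contains at most $6tx$ parts. So $U$ contains at most $7tx$ anchors, and its demand is at most $7txB/r^2\le xB/t$. This proves the claim.

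By integrality, each port has a path to an anchor, with at most $\lceil B/t\rceil$ paths on each edge and at most $\lceil B/r^2\rceil$ ending at each anchor.

**Step 3: find a quiet subgrid.** Process these paths one at a time. Stop each path at the first square it meets whose current load is below $\tau$, or at its anchor if there is no such square. Add one to the load of the square where it stops.

Every final load is at most $\tau+1+\lceil B/r^2\rceil\le3\tau$. Call a square *full* if its final load is at least $\tau$. There are at most $m$ full squares. A stopped path meets a square that is not full only at its last vertex.

Tile the grid by $w\times w$ subgrids. At least $r^2/(2w^2)>m$ of them avoid the first $w$ columns, so one of these, $J$, has no full square. Any $w$ rows of the grid have total load at most $3\tau wr=B/t$.

**Step 4: define the classes.** Divide the first column of $J$ into $t$ equal segments, which are sinks $1,\dots,t$. The rest of $J$, called $I$, is sink 0. Loads in $J$ have already reached a sink. We route the other loads through the grid.

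- A load in a row of $J$, to the right of $J$, moves left into $I$.
- Any other load is split into $t$ equal shares. Share $i$ moves along its row to column $i$, along that column to a fixed row of segment $i$, and along that row into the segment.

Each of these three kinds of movement puts at most $B/t$ through any square. Together with the stopped paths, every vertex outside $J$ carries $O(B/t)$, and every sink receives at most $2B/t$.

Contract the sinks and apply (E). We obtain disjoint connected sets $Q_0\supseteq I$ and $Q_1,\dots,Q_t$, where $Q_i$ contains segment $i$. They cover all ports, and each holds $O((B/t)\log t)$ of them. Let $P_i$ be the ports in $Q_i$.

**Step 5: wire the switch.** Let at most three ports of $P_0$ be chosen. Join each to $I$ by a path in $Q_0$, stopping at the first square of $I$, and flag that square. These paths become copies of $x_0$. For $i\ge1$, all of $Q_i$ becomes copies of $x_i$.

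Divide the rows of $I$ into *bands* of $s_0$ rows, so that each segment faces $20t$ bands. Assign to $x_0$ every band with a flagged square, or any one band if there is none. For $i\ge1$, assign to $x_i$ one further band facing segment $i$. At most $t+3$ bands are assigned.

There are at least $(w-6)/4\ge s_0(t+3)^2$ consecutive columns of $I$ that avoid the flagged squares and the first and last columns. Within them choose a *window* consisting of one column of $s_0\times s_0$ blocks for each pair of assigned bands.

Outside the window, all squares of an assigned band are copies of its variable. Inside the window, the middle row of the band is a wire carrying that variable. For each pair of assigned bands, run a vertical wire down the middle of that pair's column of blocks. It starts at the upper band's wire, carries the same variable, and ends next to the lower band's wire. Wherever it passes through another assigned band, use a crossing block from §3.1.

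Enforce equality along all wires and within all connected sets of copies, as in Lemma 1. Tie the bands of $x_0$ together through their vertical wires, and pin all unused vertices to 0. The zeros of the resulting penalty correspond exactly to the values of $x_0,\dots,x_t$. Each vertex depends on at most two of these, and every two variables have adjacent copies. □

## 9. Details of expansion and routing

### 9.1. Proof of Lemma 5

By (A) and Lemma 1, we may replace $G$ by a connected minor $G_0$ with maximum degree 3, $O(k^4\log^8k)$ vertices and treewidth at least $k/L^{O(1)}$. Put mark 1 on each vertex of a set from (C). Then $G_0$ is linked, with total mark $K\ge k/L^{O(1)}$.

Let $b_1=t^{c_0}$, $b=tb_1$ and $\Delta=4\Lambda b_1$, where $\Lambda\ge1$ comes from Lemma 4. Note that $\Lambda=O(\log L)$, so $\Delta\le b$ and $b\ge t\Delta/L$. Apply Lemma 3 with this $b$. The cells are $(1/t)$-well-linked.

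**Step 1: replace cells by cliques.** Contract each cell with fewer than $b_1$ ports. Replace each cell with $B\ge b_1$ ports by $t+1$ vertices, one for each class of Lemma 4, each inheriting the ports of its class. Join every two of these vertices by $\lceil2\Lambda B/t^2\rceil$ parallel edges. Call the result $G_1$. Each new vertex has $\mathrm{out}(v)\le4\Lambda B/t$, so $\mathrm{out}(v)\le\Delta$ throughout $G_1$.

A minor of $G_1$ with maximum degree at most 3 occurs as a subdivision $F\subseteq G_1$. This uses at most three ports from each class $P_0$. Apply Lemma 4 in each large cell with those ports chosen, and make each small cell a set of copies. Adding the penalties shows that $G_0$ emulates $F$. By Lemma 1, property 4 therefore holds for $G_1$ and all its minors.

Now let $U\subseteq V(G_1)$. In each clique split by $U$, move the side with fewer vertices across, giving a union $U'$ of cells. If $j\le(t+1)/2$ vertices move in a clique, then at least $j\Lambda B/t$ of its edges were cut. This is at least the number of ports moved, and at least a quarter of the volume moved. Writing $U\triangle U'$ for the moved vertices, we get

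$$|\delta(U')|+\pi(U\triangle U')\le|\delta(U)|,\qquad \mathrm{vol}(U\triangle U')\le4|\delta(U)|.$$

The first inequality shows that $G_1$ is linked and that $\mathrm{out}(U')\le\mathrm{out}(U)$. A cell with $B$ ports has volume at most $8\Lambda B$ in $G_1$. So Lemma 3 gives

$$\mathrm{out}(U)\le b\quad\Longrightarrow\quad\mathrm{vol}(U)\le16\Lambda\,\mathrm{out}(U')+4|\delta(U)|\le20\Lambda\,\mathrm{out}(U).\tag{2}$$

**Step 2: equalize the volumes.** Take a maximal family of disjoint connected *pieces* of $G_1$, each with volume in $[\Delta,2\Delta]$. Every remaining component $C$ has volume below $\Delta$, since otherwise a new piece could be grown in it one vertex at a time. By (1) and (2), $\mathrm{vol}(C)\le40\Lambda|\delta(C)|$.

Treat components and pieces as single vertices whose demands are their volumes, with the pieces as sinks. Each component sends its demand evenly along its outgoing edges. No vertex handles more than $82\Lambda\Delta$. By (E), the components can be attached to pieces so that every enlarged piece has volume at most $L^2\Delta$.

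Contract the enlarged pieces to get a linked graph $G_2$. By (2), it satisfies

$$\mathrm{out}(v)\le L^2\Delta,\qquad \mathrm{out}(U)\ge(\Delta/L)\min\{|U|,t\}.$$

By (1), its minimum cut is at least $\Delta/(2L)$.

**Step 3: rescale.** Keep each edge of $G_2$ independently with probability $q=L^3/\Delta\le1$. By Chernoff's bound and (F), there is an outcome in which every cut keeps between $q/2$ and $2q$ times its number of edges. Multiply all marks by $q/2$, and call the result $N$.

Then $N$ is linked, has at most $k^5$ vertices, and has total mark $qK/2\ge k/L^{O(a)}$. Also $\mathrm{out}(v)\le2L^5$ and $\mathrm{out}(U)\ge(L^2/2)\min\{|U|,t\}$. Since $N$ is a minor of $G_1$, all four properties hold. □

### 9.2. Proof of Lemma 6

Let the graph have $n\le k^5$ vertices, and put $d=2L^5$ and $\phi=L^{-2}$. By (D), there is an absolute integer $c_1$ with the following property. Any induced subgraph on a set $U$ with edge expansion at least $\phi/2$ contains every graph of size at most $|U|/L^{c_1}$ as a minor. This constant does not depend on $t$. Set

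$$h=L^{c_1+21},\qquad a=3c_1+43,\qquad\text{so that}\quad t\ge6h^2L^{c_1}.$$

A set of at most $t$ vertices holds less than half the total mark. So (1) and property 3 give

$$|U|\le t\quad\Longrightarrow\quad|\delta(U)|\ge|U|/2.\tag{3}$$

**Step 1: pack clique minors.** A *station* consists of $h$ disjoint, connected, pairwise adjacent *branch sets*, each with between $h$ and $12hL^{c_1}$ vertices. Take a maximal family of disjoint stations, and let $W$ be the set of unused vertices. We claim that $|\delta(U)|\ge\phi|U|$ for all $U\subseteq W$.

If not, choose a minimal non-empty $U\subseteq W$ with

$$|\delta(U)|\le\phi|U|\log_2(2n/|U|).$$

The right side is less than $|U|/2$, so $|U|>t$ by (3). Split $U$ into non-empty sets with $|U_1|\le|U_2|$, joined by $e$ edges. By minimality,

$$|\delta(U)|+2e=|\delta(U_1)|+|\delta(U_2)|>\phi|U|\log_2(2n/|U|)+\phi|U_1|.$$

Hence $e>\phi|U_1|/2$, and $U$ induces a graph with edge expansion at least $\phi/2$.

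Consider the graph formed by $2h$ disjoint paths of $h$ vertices each, whose first vertices form a clique. It has size at most $6h^2$. So $U$ contains at least $|U|/(12h^2L^{c_1})$ disjoint minor models of it, and one of these uses at most $12h^2L^{c_1}$ vertices. The images of its paths are $2h$ connected, pairwise adjacent sets, each with at least $h$ vertices. The $h$ smallest of them form a station. This contradicts maximality and proves the claim.

**Step 2: absorb the remaining vertices.** By the claim and the max-flow min-cut theorem, each vertex of $W$ can send one unit to the stations with at most $L^2$ on each edge. Contract each branch set to a sink whose own demand is its number of vertices. No vertex then handles more than $12hL^{c_1}(1+dL^2)$.

By (E), the branch sets can be enlarged to cover all vertices, each having at most $hL^{c_1+9}$ vertices. Contract them to obtain a minor $N'$. Its vertices are partitioned into stations, which are now cliques of size $h$, and

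$$\mathrm{out}(v)\le D:=hL^{c_1+15}.$$

Let $\Gamma$ be obtained from $N'$ by contracting each station. It is linked. Each station came from at least $h^2$ vertices, so (1) and property 3 show that $\Gamma$ has minimum cut $\lambda\ge h^2/2$.

**Step 3: sample a colored matching.** Let $R=L^3$ and $\rho=1/(128DR)$, so that $\rho\lambda\ge L^2$. Regard the edge set $E$ of $\Gamma$ as a set of edges of $N'$.

Make $\lfloor|E|/(16D)\rfloor$ independent draws. Each consists of a uniform edge of $E$ and a uniform color from $1,\dots,R$. Keep a draw if its edge shares no endpoint in $N'$ with any earlier draw. The kept edges form a matching in $N'$.

Fix a color and a cut $F$ of $\Gamma$ with $x$ edges. A draw *blocks* the edges of $F$ with which it shares an endpoint. Each draw blocks at most $2D$ edges, and at most $2Dx/|E|$ in expectation. The total over all draws therefore has mean at most $x/8$. By Chernoff's bound, it reaches $x/2$ with probability at most $e^{-\Omega(x/D)}$.

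Until that happens, each draw is a kept edge of $F$ in the given color with conditional probability at least $x/(2|E|R)$. The corresponding binomial variable has mean at least $2\rho x$. So $F$ contains at least $\rho x$ kept edges of that color, except with probability $O(e^{-\Omega(\rho x)})$.

Next, put each station $u$ into a set $A$ independently, with probability $\rho\,\pi(u)/(4hD)\le1$. Since $\Gamma$ is linked, the side of $F$ with smaller mark has mark at most $x$. So it contains at most $\rho x$ members of $A$, except with probability $e^{-\Omega(\rho x)}$. With probability $1-o(1)$ we also have $|A|\ge k/L^{O(1)}$.

By (F), there is an outcome in which $|A|\ge k/L^{O(1)}$ and, for every color $j$ and every set $U$ of stations,

$$\#\{\text{kept edges of color }j\text{ leaving }U\}\ge\min\{|A\cap U|,|A\setminus U|\}.\tag{4}$$

Discard a member of $A$ if necessary to make $|A|$ even.

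**Step 4: build an expander.** By (4) and the integral max-flow min-cut theorem, the two halves of any bisection of $A$ can be matched by edge-disjoint paths in any one color. Play the game (G), answering round $j$ with paths of color $j$. It needs fewer than $R$ rounds. We obtain a multigraph $X$ on $A$, with degree at most $R$ and expansion $\Omega(1)$, whose edges are edge-disjoint paths in $\Gamma$.

The kept edges form a matching in $N'$. So a path through a station enters and leaves at two distinct vertices, which no other path uses, and the clique joins them. Hence the paths lift to vertex-disjoint paths in $N'$. For each $u\in A$, the paths ending in $u$ end at vertices of one clique, and we contract these vertices together.

Thus $X$ is a minor of $N'$. By (D), it contains every graph of size at most $|A|/L^{O(1)}\ge k/L^{O(1)}$ as a minor. All these exponents are absolute, since $a$ is now fixed. □

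## 10. Proofs from section 5

**Proof of Corollary 7.** For all large $m$ there is an unsatisfiable system of $O(m)$ equations $x\oplus y\oplus z=b$ in $O(m)$ variables with the following property. Some pseudo-expectation of level $\Omega(m)$ gives value 0 to the indicator that any given equation is violated (Grigoriev, 2001; Schoenebeck, 2008).

Introduce a new variable $w$ for each equation, and let

$$f=\sum(x+y+z-2w-b)^2.$$

Then $f\ge1$ everywhere, and the graph $H$ of $f$ has size $O(m)$. Substituting the majority of $x,y,z$ for $w$ turns each term into the violation indicator of its equation.

Take $m=\Theta(k/\log^ck)$, with $c$ from Theorem 2, so that $G$ emulates $H$. Let $M$ have score $-\hat f-\beta g$, with $\beta$ large enough that its maximum is at most $-1$.

Compose the majority substitution, the map $\sigma$, and the change of variables for a rerooting if there is one. Each resulting variable is a function of at most $3\cdot2\cdot2=12$ original variables. The pseudo-expectation therefore induces one of level $\Omega(m)$ on $M$ or its rerooting. Since $g\circ\sigma$ vanishes identically, the score has pseudo-expectation 0. So neither the Lasserre relaxation nor the weaker Sherali-Adams relaxation is tight at that level. □

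**Proof of Corollary 8.** If $G$ emulates $H$, then $g$ is a non-negative affine function on $\mathbb M(G)$. The face on which it vanishes projects onto $\mathbb M(H)$, by property 3 of emulation. The face of $\mathbb M(H)$ on which all edge coordinates vanish is the independent set polytope of $H$.

Göös et al. (2018) give bounded-degree graphs on $m$ vertices such that any polytope projecting onto their independent set polytope has $2^{\Omega(m/\log m)}$ facets. Passing to a face does not increase the number of facets. Apply Theorem 2 with $m=\Theta(k/\log^ck)$. □

**Proof of Corollary 9.** One circuit of size $m\,\mathrm{polylog}\,m$ can check whether a given assignment satisfies a given 3-CNF formula with $m$ clauses. This follows from verification by sorting (Schnorr, 1978) and the circuit simulation of Pippenger and Fischer (1979).

Encode an AND gate $z=xy$ by the penalty $xy-2xz-2yz+3z$, and a NOT gate $z=1-x$ by $(x+z-1)^2$. For a suitable $m=k/L^{O(1)}$, the graph of these penalties is emulated by $G$. Let $v$ be a copy of the output gate.

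Give $v$ a singleton reward of $Cm$, for a large constant $C$. Pin a copy of each formula bit by a strong singleton potential. Scale the pins, the gate penalties and finally $g$ so that all configurations violating any of them have total probability below $0.01$, and none is a MAP configuration. These scales can be chosen independently of the formula.

There are $2^{O(m)}$ assignments. So if the formula is satisfiable, then $v=1$ in every MAP configuration and its marginal exceeds $0.9$. Otherwise $v=0$ in every MAP configuration and its marginal is below $0.1$.

Only singleton potentials depend on the formula, and each depends on at most one of its bits. A circuit for either inference task therefore decides satisfiability after adding $m\,\mathrm{polylog}\,m$ gates. The hypothesis gives the bound. □
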